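# Matching Pursuit on the Weil Dictionary: Polynomial-Time Sparse Recovery at Any Constant Noise Level

Claude

*Autonomous unpublished manuscript*

**Abstract.** Matching pursuit spends its time searching the dictionary, and its quantum version shortens a search among $m$ atoms to about $\sqrt m$ steps. We show that on the binary Weil dictionary the search can be avoided. The atoms are the sequences $(-1)^{\mathrm{Tr}\,g(x)}$ of length $n=2^\ell$, where $g$ has degree at most $d$. For every constant sparsity and every constant level of independent noise, there is a $\gamma>0$ such that, for $d\le n^\gamma$, a classical algorithm recovers the atoms of a signal in $O(n^4)$ operations, provided that their polynomials are linearly independent. The dictionary can have more than $2^{n^\gamma}$ atoms. In particular, dual BCH codes of dimension $n^{\Omega(\epsilon^2)}$ can be decoded in polynomial time from random errors of rate $1/2-\epsilon$. To our knowledge, earlier decoders reached only dimension $2^{O(\sqrt{\log n})}$ at error rates close to $1/2$. As a complement, we use decoded quantum interferometry to run matching pursuit on arbitrary signals over this dictionary and the standard basis, in polynomial time and without quantum random access memory.

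## I. Introduction

A large dictionary gives sparse representations to many signals, but it makes them expensive to find. Each iteration of matching pursuit [1] compares the residual with all $m$ atoms. Bellante and Zanero [2] replace this sweep with a quantum search. Given a quantum random access memory (QRAM), their iteration costs $\widetilde O(n+\sqrt m/\xi)$, where $n$ is the signal length and $\xi$ is the precision of the inner products. They also point out that classical algorithms can exploit the structure of analytic dictionaries.

This raises a question that a faster search cannot answer. If an analytic dictionary has $2^{n^{\Omega(1)}}$ atoms, can the atoms of a very noisy signal still be found in time polynomial in $n$, by a classical or a quantum computer?

We study this question for the Weil dictionary, whose atoms are the words of a dual BCH code written with signs. It is one of the oldest explicit incoherent dictionaries, and it includes the Walsh and Gold sequences. Its atoms remain nearly orthogonal up to degree $d=o(\sqrt n)$. For $d=n^{\Omega(1)}$, however, we know of no earlier polynomial-time method that finds even one atom in heavy noise.

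Our main result, Theorem 8, recovers $K$ atoms whenever

$$K^2\log (d+1)\le c\,\epsilon^2\log n,$$

where $c>0$ is an absolute constant and $\epsilon$ measures how far the noise is from drowning the signal. For random sign flips, the flip probability is $1/2-\epsilon$. For Gaussian noise of standard deviation $\sigma\ge1$, relative to the smallest coefficient, $\epsilon$ is of order $1/\sigma$.

The new ingredient is a notion of degree. The usual Boolean degree of a monomial $x^e$ counts the ones in the binary expansion of $e$. In that sense $\mathrm{Tr}\,g$ has degree about $\log d$. We count only one binary digit in every $\log d$. Multiplication by $\mathrm{Tr}\,g$ then raises the degree by at most two, and the spaces of bounded degree remain invariant under affine maps. These two properties give a linear-algebraic filter that removes the noise from almost all samples before any atom is known.

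Section II reviews earlier work and Section III states the problem. Section IV collects the tools that we borrow. Section V gives the algorithm and its analysis. Section VI treats arbitrary signals with a quantum sweep.

## II. Related work

Finding the sparsest approximation over a general dictionary is NP-hard [3]. The quantum versions of matching pursuit [2], orthogonal matching pursuit [4] and Lasso [5] apply to general dictionaries and scale as $\sqrt m$. On the Weil dictionary this is at least $n^{d/4}$. Fast classical implementations exist for time-frequency dictionaries [6] and for second-order Reed–Muller dictionaries [7], which have at most $n^{O(\log n)}$ atoms.

With one atom, our problem is the decoding of dual BCH codes. Goldreich and Levin [8] treat $d=1$, and Kaufman and Litsyn [9] give local algorithms for constant $d$. For growing $d$, two results are closest to ours.

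Saptharishi, Shpilka and Volk [10] decode Reed–Muller codes of degree $o(\sqrt{\log n})$ from random errors of rate $1/2-o(1)$. At a constant error rate their guarantee stops at degree $O(\sqrt{\log n})$, which for dual BCH codes means $d=2^{O(\sqrt{\log n})}$.

Kopparty [11] gave the first polynomial-time decoder for dual BCH codes of polynomial dimension from a constant fraction of errors. It is based on Stepanov's method and handles worst-case errors. Since it is a unique decoder, its radius cannot exceed $1/4$.

| Method | Degree $d$ | Error rate | Errors |
|---|---|---|---|
| Ref. [10] | $2^{O(\epsilon\sqrt{\log n})}$ | $1/2-\epsilon$ | random |
| Ref. [11] | $o(\sqrt n)$ | a fixed constant below $1/4$ | worst case |
| This work | $n^{\Omega(\epsilon^2)}$ | $1/2-\epsilon$ | random |

Several ideas in our proof are borrowed. Locating errors at the common zeros of a kernel is the method of error-locating pairs [12, 13], and its use for random errors is the basis of Ref. [10]. Working with degrees near the middle of their range goes back to Smolensky [14]. Corollary 4 is a quantitative form of the argument of Kudekar et al. [15] for doubly transitive codes. Our contributions are the degree of Section V A, its use to denoise functions of several atoms, and the resulting recovery theorem.

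Section VI applies decoded quantum interferometry [16], which builds on Regev's reduction [17]. We claim no new quantum technique there.

## III. Matching pursuit on the Weil dictionary

### A. Notation

Logarithms are in base 2. Let $n=2^\ell$, let $\mathbb F$ be the field with $n$ elements, and let $\mathrm{Tr}(x)=\sum_{i<\ell}x^{2^i}\in\{0,1\}$. A signal is a function $s:\mathbb F\to\mathbb R$.

Let $\mathcal G$ be the set of polynomials $g=\sum_j g_jX^j$ over $\mathbb F$ in which $j$ ranges over the odd integers up to $d$. Even exponents would add no new atoms, because $\mathrm{Tr}(x^2)=\mathrm{Tr}(x)$. Subspaces and linear independence in $\mathcal G$ are always over $\mathbb F_2$. We write

$$c_g(x)=\mathrm{Tr}\,g(x),\qquad w_g(x)=(-1)^{c_g(x)}.$$

The Weil dictionary consists of the unit vectors $w_g/\sqrt n$. Its size is $m=|\mathcal G|=n^{\lceil d/2\rceil}\le2^{d\ell}$.

We count field operations, real arithmetic operations and comparisons at unit cost.

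### B. Problem statement

**Definition (Noisy sparse signal).** Let $K\ge1$ and $0<\epsilon<1/2$. A $(K,\epsilon)$-signal is a signal $s=f+z$ with

$$f=a_0+\sum_{i=1}^{K'}a_iw_{g_i},\qquad 0\le K'\le K.$$

Here $g_1,\dots,g_{K'}\in\mathcal G$ are linearly independent, $a_0$ is any real number, and $|a_i|\ge1$ for $i\ge1$. The noise values $z(x)$ are independent and satisfy

$$\Pr[z(x)>\tfrac13]\le\tfrac12-\epsilon,\qquad \Pr[z(x)<-\tfrac13]\le\tfrac12-\epsilon. \tag{1}$$

Given $s$, $d$ and $K$, the task is to find the polynomials $g_i$ and estimate the coefficients. The condition $|a_i|\ge1$ fixes the scale. The noise need not be identically distributed or have finite moments, and its distribution may depend on $f$.

### C. Computational complexity of the sweep

Matching pursuit starts from the residual $r=s$. It repeatedly selects a unit atom $w$ with large $|\langle r,w\rangle|$ and replaces $r$ with $r-\langle r,w\rangle w$. This decreases $\|r\|_2^2$ by $\langle r,w\rangle^2$.

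An exhaustive sweep costs $O(nm)$. Our algorithm will reduce the dictionary to at most $2^{K+2}$ candidates, after which the sweep is inexpensive.

## IV. Background

### A. Character sums

**Lemma 1 (Weil bound [18, Theorem 5.38]).** Every nonzero $g\in\mathcal G$ satisfies $\left|\sum_x w_g(x)\right|\le(d-1)\sqrt n$.

Let $U\subseteq\mathcal G$ be a subspace with basis $g_1,\dots,g_k$. Its *cells* are the $2^k$ sets

$$\{x: c_{g_i}(x)=\beta_i\text{ for all }i\},\qquad \beta\in\{0,1\}^k.$$

Every $w_g$ with $g\in U$ is constant on each cell.

**Corollary 2 (Cell sizes).** The size of each cell differs from $n2^{-k}$ by at most $d\sqrt n$.

*Proof.* The indicator of a cell is $2^{-k}\prod_i(1\pm w_{g_i})$. Expand the product and apply Lemma 1 to the nonconstant terms. ∎

### B. Sharp thresholds

**Lemma 3 (Friedgut and Kalai [19, Theorem 2.1]).** There is an absolute constant $c_0\ge1$ with the following property. Consider an increasing family of subsets of an $M$-element set that is invariant under a transitive permutation group. Let $\mu(p)$ be its probability when each element is included independently with probability $p$. For $0<\eta<1/2$, if $\mu(p)>\eta$, then $\mu(p')>1-\eta$ whenever

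$$p+c_0\frac{\log(1/(2\eta))}{\log M}\le p'\le1.$$

Let $E$ be an $\mathbb F$-linear space of functions $\mathbb F\to\mathbb F$. It is *affine-invariant* if it is preserved by all substitutions $x\mapsto\alpha x+\beta$ with $\alpha\ne0$. We say that a set $B\subseteq\mathbb F$ *blocks $x$ in $E$* if every function in $E$ that vanishes on $B\setminus\{x\}$ also vanishes at $x$.

From now on, let

$$\tau=n^{-\epsilon/(16c_0)}.$$

**Corollary 4 (Random sets block few points).** Suppose that $\epsilon^2\ell\ge8c_0$. Let $E$ be affine-invariant of dimension $Rn$, with $R\ge(1-\epsilon)/2$. Let $B$ contain the points of $\mathbb F$ independently, each with probability at most $1/2-\epsilon$. Then each $x$ is blocked with probability at most $\tau^2/2$.

*Proof.* Blocking $x$ is an increasing event in $B\setminus\{x\}$. It is invariant under the affine maps that fix $x$, and these act transitively on the other $n-1$ points. Let $\mu(p)$ be its probability at density $p$. By translation invariance, $\mu(p)$ does not depend on $x$. By monotonicity, it suffices to bound $\mu(1/2-\epsilon)$.

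Let $\operatorname{rk}A$ be the rank of the evaluation functionals on $E$ at the points of $A$. Choose a set $J$ of $Rn$ points whose functionals are independent. Every translate of $J$ has the same property, and a random translate meets $A$ in $R|A|$ points on average. Hence $\operatorname{rk}A\ge R|A|$ for every $A$.

The functionals at blocked points lie in the span of those at $B$. There are therefore at most $|B|/R$ blocked points, which gives $\mu(p)\le p/R$. In particular,

$$\mu(1/2-3\epsilon/4)\le1-\epsilon/2. \tag{2}$$

Put $\eta=\tau^2/2$. Since $\log(n-1)\ge\ell/2$, we have $c_0\log(1/(2\eta))/\log(n-1)\le\epsilon/4$. If $\mu(1/2-\epsilon)>\eta$, then Lemma 3 and Eq. (2) give $\eta>\epsilon/2$. This is impossible, because $\tau^2\le2^{-1/\epsilon}<\epsilon$. ∎

## V. Filtered matching pursuit

Let $b=\lceil\log(d+1)\rceil$, so that $d<2^b$. Throughout this section we assume

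$$K^2b\le\frac{\epsilon^2\ell}{C},\qquad C=2^{18}c_0^2. \tag{3}$$

We make no attempt to optimize $C$.

### A. Locator spaces

Let $\nu=\lfloor\ell/b\rfloor$. Among the $\ell$ binary positions, *mark* the positions $0,b,2b,\dots,(\nu-1)b$. Any $b$ cyclically consecutive positions contain at most one mark.

For $0\le e\le n-1$, let $h(e)$ be the number of marked positions at which $e$ has digit one. The monomials $x^0=1,x,\dots,x^{n-1}$ form a basis of the functions $\mathbb F\to\mathbb F$. Define

$$E_t=\operatorname{span}_{\mathbb F}\{x^e:h(e)\le t\}.$$

**Lemma 5 (Locator spaces).** These spaces have the following properties.

1. $\dim E_t=n\Pr[\mathrm{Bin}(\nu,1/2)\le t]$.
2. $E_t$ is affine-invariant.
3. If $2t<\nu$, then $\sum_xu(x)v(x)=0$ for all $u,v\in E_t$.
4. If $g\in\mathcal G$ and $u\in E_t$, then $c_gu\in E_{t+2}$.

*Proof.* The first property follows by counting exponents.

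For the second, which is an instance of the criterion of Ref. [20], write

$$(\alpha x+\beta)^e=\prod_i\left(\alpha^{2^i}x^{2^i}+\beta^{2^i}\right),$$

where $i$ ranges over the positions of the ones of $e$. Every exponent in the expansion is obtained from $e$ by deleting ones, which cannot increase $h$.

For the third, the sum $\sum_xx^{e+e'}$ vanishes in $\mathbb F$ unless $e+e'$ is $n-1$ or $2(n-1)$. In the first case $e$ and $e'$ have complementary digits, so $h(e)+h(e')=\nu$. In the second case $h(e)+h(e')=2\nu$. Neither can occur if $h(e),h(e')\le t$.

For the fourth, $c_g$ is a linear combination of the functions $(x^j)^{2^i}$ with $1\le j<2^b$. It suffices to show that multiplying a monomial $x^e$ by one of them raises $h$ by at most two.

Squaring is an automorphism of the ring of functions, and it rotates the $\ell$ digits of each exponent cyclically. We may therefore assume $i=0$, provided that we rotate the marks as well. The lowest $b$ positions still contain at most one mark. There are two cases.

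* If $e+j\le n-1$, the product has exponent $e+j$. The integer formed by the upper $\ell-b$ digits either stays the same or increases by one. An increment turns exactly one zero into a one. So the upper positions raise $h$ by at most one, and so do the lowest $b$ positions.
* If $e+j\ge n$, the product has exponent $e+j-(n-1)\le j<2^b$. The value of $h$ at this exponent is at most one. ∎

Now fix

$$t=\lceil\nu/2\rceil-1,\qquad E=E_t,\qquad E^-=E_{t-2K}.$$

Then $2t<\nu$. We have $\Pr[\mathrm{Bin}(\nu,1/2)\le t+1]\ge1/2$, and each value of this binomial variable has probability at most $1/\sqrt\nu$. By Eq. (3), $\nu\ge\ell/(2b)\ge36K^2/\epsilon^2$. Hence

$$\frac{\dim E^-}{n}\ge\frac12-\frac{2K+1}{\sqrt\nu}\ge\frac{1-\epsilon}{2}. \tag{4}$$

Equation (3) also gives $\epsilon^2\ell\ge8c_0$, so Corollary 4 applies to $E^-$.

### B. Algorithm

For a binary word $y:\mathbb F\to\{0,1\}$, consider the symmetric bilinear form on $E$

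$$M_y(u,v)=\sum_xy(x)u(x)v(x)\in\mathbb F,$$

and its kernel $Z_y=\{u\in E:M_y(u,v)=0\text{ for all }v\in E\}$. The *filtered word* $\Phi y$ is obtained by flipping $y$ at every common zero of the functions in $Z_y$.

The filter is not told which atoms are present. The next lemma nevertheless applies to the cells of every small subspace.

**Lemma 6 (Filtering).** Let $\Gamma$ be a cell of a subspace of $\mathcal G$ of dimension at most $K$, and let $x\in\Gamma$. Suppose that $y$ equals a constant $\rho\in\{0,1\}$ on $\Gamma\setminus B$, and that $B$ does not block $x$ in $E^-$. Then $(\Phi y)(x)=\rho$.

*Proof.* Choose $u_0\in E^-$ that vanishes on $B\setminus\{x\}$ and has $u_0(x)=1$. As an $\mathbb F$-valued function, the indicator $1_\Gamma$ is a product of at most $K$ factors of the form $c_g$ or $1+c_g$. By Lemma 5(4), the function $u=1_\Gamma u_0$ belongs to $E$.

We have $u(x)=1$, and every other point in the support of $u$ lies in $\Gamma\setminus B$. Thus $(y+\rho)u$ vanishes away from $x$. By Lemma 5(3), for every $v\in E$,

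$$M_y(u,v)=\sum_{x'}\bigl(y(x')+\rho\bigr)u(x')v(x')=\bigl(y(x)+\rho\bigr)v(x).$$

If $y(x)=\rho$, this shows that $u\in Z_y$. Since $u(x)\ne0$, the bit is kept.

If $y(x)\ne\rho$, then every $v\in Z_y$ satisfies $v(x)=M_y(u,v)=M_y(v,u)=0$. The bit is flipped. ∎

We apply the filter to a real signal one threshold at a time. Let $y_\theta(x)=1$ if $s(x)\ge\theta$, and $y_\theta(x)=0$ otherwise. Define

$$\tilde s(x)=\max\{\theta\in\mathbb R:(\Phi y_\theta)(x)=1\}. \tag{5}$$

For a constant word we have $Z_y=E\ni1$, so the filter leaves it unchanged. The maximum in Eq. (5) therefore exists and is one of the values of $s$.

> **Algorithm 1: Filtered matching pursuit**
>
> 1. Compute $\Phi y_\theta$ for each value $\theta$ of $s$, and form $\tilde s$.
> 2. Let $P$ be the set of the $n2^{-K-1}$ points at which $\tilde s$ is largest, breaking ties arbitrarily.
> 3. Let $N=(K+4)d\ell$. Draw $x_0,\dots,x_N$ independently and uniformly from $P$.
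> 4. By linear algebra over $\mathbb F_2$, compute
> $$H=\{g\in\mathcal G:c_g(x_0)=\dots=c_g(x_N)\}.$$
> Abort if $\dim H>K+2$.
> 5. For each cell $\Gamma$ of $H$, compute a median $\operatorname{med}(\Gamma)$ of $\tilde s$ on $\Gamma$.
> 6. Sweep the reduced dictionary: for each $g\in H$, compute
> $$\hat a_g=\frac1{|H|}\sum_\Gamma\operatorname{med}(\Gamma)\,w_g(\Gamma).$$
> 7. Output $\hat a_0$ and all pairs $(g,\hat a_g)$ with $g\ne0$ and $|\hat a_g|>1/2$.

### C. Success probability

We first record some consequences of Eq. (3). Put $Q=2^Kd\ell$, so that $\log Q\le2Kb+2\sqrt\ell$. Equation (3) gives $1\le Kb\le\epsilon\ell/C$ and $\sqrt\ell\le\epsilon\ell/\sqrt C$. Hence

$$\log(64Q^2)\le\frac{14\epsilon\ell}{\sqrt C}\le\frac{\epsilon\ell}{32c_0}.$$

In other words, $64Q^2\le\tau^{-1/2}\le\sqrt n$. Using also $N+1\le3Q$, we obtain

$$d\sqrt n\le n2^{-K-3},\qquad \tau\le2^{-K-6},\qquad (N+1)2^{K+1}\tau\le\sqrt\tau. \tag{6}$$

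The analysis of the first step does not use the linear independence of the polynomials.

**Lemma 7 (Denoising).** Let $f$ be any real function that is constant on the cells of a subspace of $\mathcal G$ of dimension at most $K$. Let $s=f+z$, where the noise is independent and satisfies Eq. (1). With probability at least $1-\tau$, the inequality

$$|\tilde s(x)-f(x)|\le\tfrac13$$

holds at all but at most $\tau n$ points.

*Proof.* Let $B^+=\{x:z(x)>1/3\}$ and $B^-=\{x:z(x)<-1/3\}$. Call $x$ *good* if neither set blocks it in $E^-$, and *bad* otherwise. By Corollary 4, each point is bad with probability at most $\tau^2$. By Markov's inequality, with probability at least $1-\tau$ there are at most $\tau n$ bad points.

Let $x$ be good and let $\Gamma$ be its cell. For every $\theta>f(x)+1/3$, the word $y_\theta$ is zero on $\Gamma\setminus B^+$. Lemma 6 gives $(\Phi y_\theta)(x)=0$, and so $\tilde s(x)\le f(x)+1/3$.

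For $\theta=f(x)-1/3$, the word $y_\theta$ is one on $\Gamma\setminus B^-$. Lemma 6 gives $(\Phi y_\theta)(x)=1$, and so $\tilde s(x)\ge f(x)-1/3$. ∎

Now let $s$ be a $(K,\epsilon)$-signal, and let $U$ be the span of its polynomials. Fix an outcome of the noise with at most $\tau n$ bad points.

*The good points of $P$ lie in one cell of $U$.* Since the $g_i$ are independent, there is a cell $T$ on which $a_iw_{g_i}=|a_i|$ for all $i\ge1$. On $T$, the function $f$ equals $A=a_0+\sum_{i\ge1}|a_i|$. Elsewhere it is at most $A-2$.

By Corollary 2 and Eq. (6), the number of good points in $T$ is at least

$$n2^{-K}-d\sqrt n-\tau n\ge n2^{-K-1}=|P|.$$

These points have $\tilde s\ge A-1/3$, so all points of $P$ do as well. Good points outside $T$ have $\tilde s\le A-5/3$. Thus every good point of $P$ belongs to $T$.

*The space $H$ contains $U$.* The fraction of bad points in $P$ is at most $2^{K+1}\tau$. By Eq. (6), all the samples of step 3 are good with probability at least $1-\sqrt\tau$. They then lie in $T$, which implies $U\subseteq H$.

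*The space $H$ is small.* Fix a subspace $V\subseteq\mathcal G$ of dimension $K+3$. Each of its cells has at most

$$n2^{-K-3}+d\sqrt n\le|P|/2$$

points. The inclusion $V\subseteq H$ requires $x_1,\dots,x_N$ to fall in the cell of $x_0$, which has probability at most $2^{-N}$. There are at most $m^{K+3}$ choices of $V$. Therefore

$$\Pr[\dim H>K+2]\le2^{(K+3)d\ell-N}\le1/n.$$

*The final sweep is correct.* Suppose that $U\subseteq H$ and $\dim H\le K+2$. Each cell of $H$ has at least $n2^{-K-3}\ge8\tau n$ points, so most of its points are good. The function $f$ is constant on the cell, and hence $|\operatorname{med}(\Gamma)-f(\Gamma)|\le1/3$.

Label the cells by $\{0,1\}^{\dim H}$. The functions $\Gamma\mapsto w_g(\Gamma)$ for $g\in H$ are then the Walsh functions, which are exactly orthogonal. So each $\hat a_g$ is within $1/3$ of the coefficient of $w_g$ in $f$. For $g\ne0$, that coefficient is either zero or at least one in absolute value. Step 7 therefore returns exactly the right polynomials.

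The total failure probability is at most $\tau+\sqrt\tau+1/n\le3\sqrt\tau$.

### D. Running time

In the monomial basis, $M_y$ is a square matrix of order at most $n$. Forming it, computing its kernel, and evaluating a basis of the kernel at every point take $O(n^3)$ operations. Step 1 does this once for each distinct value of $s$.

The system in step 4 has $N\le\sqrt n$ equations in at most $d\ell\le\sqrt n$ unknowns. The reduced dictionary has at most $2^{K+2}\le\sqrt n$ atoms. Steps 2 to 7 therefore cost $O(n^3)$ as well. We have proved our main result.

**Theorem 8 (Filtered matching pursuit).** There are absolute constants $C,c_1>0$ with the following property. Let $n=2^\ell$, and suppose that

$$K^2\lceil\log(d+1)\rceil\le\frac{\epsilon^2\log n}{C}.$$

Given a $(K,\epsilon)$-signal over the Weil dictionary of degree $d$, Algorithm 1 outputs exactly its atoms, with every coefficient within $1/3$, with probability at least $1-3n^{-c_1\epsilon}$. It uses $O(\lambda n^3)$ operations, where $\lambda\le n$ is the number of distinct values of the signal.

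Gaussian noise of standard deviation $\sigma\ge1$ satisfies Eq. (1) with $\epsilon=1/(9\sigma)$. The theorem then allows degree $n^{\Omega(1/(K\sigma)^2)}$. Once the atoms are known, their coefficients can be refined by least squares.

**Corollary 9 (Dual BCH codes).** For every fixed $0<\epsilon<1/2$, the code

$$\{c_g+\beta:g\in\mathcal G,\ \beta\in\{0,1\}\},\qquad d=2^{\lfloor\epsilon^2\ell/C\rfloor}-1,$$

has dimension $n^{\Omega(\epsilon^2)}$. It can be decoded from independent bit flips of probability at most $1/2-\epsilon$ in $O(n^3)$ operations, with failure probability $O(n^{-c_1\epsilon})$.

*Proof.* Given the received word $y$, take $s=(-1)^y$ and $f=(-1)^\beta w_g$. The noise is zero wherever the bit was not flipped, so Eq. (1) holds. This is a $(1,\epsilon)$-signal, with $K'=0$ and $a_0=\pm1$ when $g=0$. It has at most two values. The output of Algorithm 1 determines $g$ and $\beta$. ∎

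## VI. A quantum sweep for arbitrary signals

Theorem 8 concerns signals generated by a few atoms. In compression the signal is arbitrary, and a sweep only has to find some atom that removes a useful share of the residual. Decoded quantum interferometry [16] provides such a sweep. We add the standard basis to the dictionary to handle large entries, and we treat one-qubit rotations as exact.

**Proposition 10 (Quantum pursuit without QRAM).** Let $8\log n\le d\le\sqrt n$ and $\zeta,\delta\in(0,1)$. Given any signal $s$, a quantum algorithm finds a combination $s'$ of at most

$$k=\left\lceil\frac{8n}{d}\ln\frac1{\delta\zeta^2}\right\rceil$$

Weil atoms and standard basis vectors such that $\|s-s'\|_2\le\zeta\|s\|_2$ with probability at least $1-\delta$. Each of its $k$ iterations takes expected time polynomial in $n$ and uses no QRAM.

*Proof.* Let $L=\lceil d/2\rceil$, and scale the current residual to $\|r\|_2=1$. It suffices to select an atom that removes, in expectation, a fraction at least $L/(4n)$ of the squared norm. The claim then follows by iteration and Markov's inequality.

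If $r(x)^2>1/L$ for some $x$, a standard basis vector does this. Otherwise, put $\alpha_x=\sqrt L\,r(x)/2\in[-1/2,1/2]$ and prepare

$$|\phi\rangle=\bigotimes_{x\in\mathbb F}\left(\sqrt{1-\alpha_x^2}\,|0\rangle+\alpha_x|1\rangle\right).$$

Identify basis states with sets $S\subseteq\mathbb F$. The expected size of $S$ is $L/4$. By the Chernoff bound, $\Pr[|S|>L]\le2^{-L/2}\le n^{-2}$. Project onto $|S|\le L$, repeating on failure, and call the normalized result $|\phi'\rangle=\sum_S\phi'_S|S\rangle$.

The extended BCH syndrome of $S$ consists of $|S|\bmod2$ and the sums $\sum_{x\in S}x^j$ for odd $j\le d$. It is nonzero for $0<|S|\le2L+1$, and a set of size at most $L$ can be recovered from it in polynomial time [21]. We can therefore replace $S$ with its syndrome reversibly.

Apply the Fourier transform on the syndrome space and measure. The outcome describes a signed sequence $v=\pm w_g$, which occurs with probability

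$$\frac1{2m}\Bigl(\sum_S\phi'_S\prod_{x\in S}v(x)\Bigr)^2.$$

In the expansion of $\mathbb E[v(x)]$, a pair $S,S'$ contributes only if $S\triangle S'\triangle\{x\}$ has zero syndrome. This set has at most $2L+1$ elements, so it must be empty. Thus $\mathbb E[v(x)]=\langle\phi'|X_x|\phi'\rangle$, where $X_x$ flips qubit $x$.

The states $\phi$ and $\phi'$ are within trace distance $1/n$, and the operator $\sum_xr(x)X_x$ has norm at most $\sqrt n$. Hence

$$\mathbb E\langle r,v\rangle\ge\sum_x2r(x)\alpha_x\sqrt{1-\alpha_x^2}-\frac2{\sqrt n}\ge\frac{\sqrt{3L}}2-\frac2{\sqrt n}\ge\frac{\sqrt L}2.$$

By Jensen's inequality, the atom $v/\sqrt n$ removes at least $L/(4n)$ in expectation. Its coefficient and the new residual are computed classically. ∎

For constant $\zeta\le1/2$ and constant $\delta$, this sparsity is optimal up to a factor $O(\log n)$ for most signals. A uniformly random unit vector lies within distance $1/2$ of a fixed subspace of dimension at most $n/4$ with probability $e^{-\Omega(n)}$. A union bound over the $(m+n)^k$ supports then gives $k=\Omega(n/(d\log n))$. We know of no classical polynomial-time algorithm with the guarantee of Proposition 10 for $d=n^{\Omega(1)}$, but we do not prove that none exists.

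## VII. Conclusions

A few atoms of the Weil dictionary can be found among $2^{n^{\Omega(1)}}$ candidates in classical polynomial time, at any constant level of independent noise. A quantum search of the same dictionary takes time $2^{n^{\Omega(1)}}$. The result also gives efficient decoding of dual BCH codes of polynomial dimension on every fixed binary symmetric channel of positive capacity.

The theorem has three limitations. First, the noise must be random, so we do not obtain worst-case list decoding or an optimal sweep for every residual. Second, the exponent of the degree shrinks as $\epsilon^2/K^2$, far below the value $1/2$ up to which the atoms are nearly orthogonal. Third, the polynomials must be linearly independent for the atoms to be identified. This holds for a uniformly random support with probability at least $1-2^K/m$, and it is not needed for denoising. Removing these limitations, and treating multiplicative characters, remain open problems.
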